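# Distributed projection-free optimization with short messages: the optimal rate over nuclear-norm balls is $k^{-3/2}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many communication rounds a network needs to minimize a smooth convex function of a $d\times d$ matrix under a nuclear-norm constraint, when $d$ is too large for gradients to be sent in full. With full gradients and projections, Nesterov's method has error $\mathcal O(k^{-2})$ after $k$ rounds. With messages of length nearly linear in $d$, the Frank-Wolfe method with a Lanczos solver has error $\tilde{\mathcal O}(k^{-2/3})$. We prove that the optimal rate for such messages is $k^{-3/2}$, up to logarithmic factors. A new projection-free algorithm attains this rate. No randomized first-order algorithm improves on it, even with unlimited local computation and messages of $d^2/\mathrm{poly}(k)$ bits. The two bounds also match in the smoothness constant, the gradient bound, the constraint radius and the network diameter.

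## I. Introduction

Nuclear-norm constraints are a principal application of projection-free optimization. A projection needs a full matrix decomposition, whereas a Frank-Wolfe (FW) step needs one extreme singular pair [1], [2]. Wai et al. [3] extended FW to networks. Jiang, Zeng, Xie, Sun and Chen [4] added variance reduction and obtained an $\mathcal O(1/k)$ rate with one communication round per iteration. They closed by proposing momentum or Nesterov's technique as a route to a faster distributed projection-free method.

How much can be gained depends on the messages. In [4], agents transmit entire gradient estimates, which have $d^2$ entries for a matrix variable. If such messages and projections are affordable, the accelerated gradient method [5] reaches accuracy $\epsilon$ in $\mathcal O(\epsilon^{-1/2})$ rounds. Projection-free methods are meant for problems where only thin matrices are cheap to handle. In that regime even the linear oracle must be computed over the network, as in [6]. With a Lanczos solver, each of the $\mathcal O(\epsilon^{-1})$ FW steps takes $\tilde{\mathcal O}(\epsilon^{-1/2})$ rounds.

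Two accelerations are therefore available: Nesterov's for the objective and Krylov's for the constraint. Nesting them multiplies their costs and gives $\tilde{\mathcal O}(\epsilon^{-1})$ rounds. One might hope to merge them and recover $\epsilon^{-1/2}$. To our knowledge, earlier work does not decide this question. Conditional gradient sliding [7] saves gradients but keeps $\mathcal O(\epsilon^{-1})$ sequential linear minimizations. The faster matrix methods [8], [9] need additional structure. Matrix–vector lower bounds [10], [11], [12] concern one fixed matrix, and the classical lower bounds for distributed optimization [13], [14] give only the accelerated rate.

We show that the two accelerations can be merged only in part. The contributions are as follows.

1. We design a projection-free algorithm that uses $\tilde{\mathcal O}(\epsilon^{-2/3})$ rounds and messages of $d\cdot\mathrm{poly}(1/\epsilon,\log d)$ bits.
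2. We prove that $\Omega(\epsilon^{-2/3})$ rounds are necessary unless messages have nearly $d^2$ bits. The bound allows arbitrary encodings, randomization and projections, and makes no span assumption.
3. We determine the dependence on all problem constants, for every connected graph.

The exponent comes from a difference between vectors and matrices. In $T$ rounds the network can explore $T$ layers of a Krylov space. Averaging sharp truncations of a vector produces a smooth taper, whose energy is of order $T^{-2}$. Averaging the corresponding rank-one matrices removes none of the energy at their sharp edges. Smoothing these edges over $T/M$ layers leaves energy $M/T^2$ and moves the matrix by $M^{-3}$ in squared Frobenius norm. The two terms balance at $T^{-3/2}$.

Several tools are borrowed. The algorithm builds on non-Euclidean and accelerated level methods [15], [16], block Krylov iteration [17], Nyström approximation, and the IMS localization formula [18]. The lower bound uses the odd–even splitting of a chain [13], [14], Nemirovski's small offsets [19], and pointer chasing [20]. The new ingredients are the blending step of the algorithm and the objective that makes its cost unavoidable.

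Section II describes the problem and the algorithm, and Section III states the results. Section IV proves them and Section V concludes. Two lemmas are proved in the Appendix.

### A. Mathematical notations & multi-agent graphs

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. Let $\langle A,B\rangle=\operatorname{tr}(A^\top B)$ and $C[W]=\langle C,WW^\top\rangle$. A symmetric matrix is *supported* on a subspace if its range lies in that subspace. The notation $\tilde{\mathcal O}$ hides logarithmic factors.

The network is a connected undirected graph with $m\ge2$ agents and diameter $D$. In one round, each agent sends a message of $b$ bits to each neighbor.

## II. Problem description and algorithm design

We consider
$$\min_{X\in\Omega}F(X),\qquad F(X)=\frac1m\sum_{i=1}^m f_i(X),\tag{1}$$
where $\Omega$ is either $\{X\in\mathbb R^{d\times d}:\|X\|_*\le R\}$ or $\{X\succeq0:\operatorname{tr}X\le R\}$. Agent $i$ has an oracle returning $f_i(X)$ and $\nabla f_i(X)$ for $X\in\Omega$. Each $f_i$ may be a finite sum, as in [4]. Local computation is unrestricted.

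An *$\epsilon$-solution* is a point $X\in\Omega$ with $F(X)\le F^*+\epsilon$, where $F^*$ is the optimal value. With $L$ and $G$ from Assumption 3.1 below, put
$$\kappa=LR^2/\epsilon,\qquad \chi=GR/\epsilon .$$

The nuclear-norm ball is the image of the semidefinite set of order $2d$ under $Z\mapsto2Z_{12}$, where $Z_{12}$ is the off-diagonal block [2]. This substitution changes $L$ and $G$ by at most a factor of two. We therefore design the algorithm for the semidefinite set. We normalize $R=1$ and $f_i(0)=0$, and set
$$\eta=\frac{\epsilon}{400},\quad r=\Big\lceil\frac{L^2}{\eta^2}\Big\rceil,\quad \mu=\frac{\kappa^{-1/3}}{30},\quad w=\lceil100\sqrt{\chi\mu}\,\rceil,$$
$$\beta=\frac{\mu}{dw},\quad \Lambda=\log(1+1/\beta),\quad M=\lceil\Lambda/\mu\rceil .$$
By adding unused coordinates, we may assume $d\ge r$. All transmitted data are flooded through the network, so all agents compute the same iterates. The algorithm has four kinds of steps.

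*Deflation step.* Agent $i$ rounds $\nabla f_i(0)$ to a symmetric dyadic matrix $A_i$, with spectral error at most $\eta$. Let $A=\frac1m\sum_iA_i$, so $\|A\|\le2G$. The matrices $A_i$ are never transmitted. Draw a uniform sign matrix $\Gamma$ of size $d\times c_0r$ and compute $A\Gamma,\dots,A^{q+1}\Gamma$, with $c_0,q$ from Lemma 4.1.

Let $\mathcal V_0$ be the column span of $\Gamma,\dots,A^q\Gamma$, with orthogonal projector $P_0$. Let $\theta$ be the $r$-th smallest eigenvalue of the compression of $A$ to $\mathcal V_0$. Define
$$\lambda=\min\{0,\theta-4\eta\},\qquad C=(I-P_0)(A-\lambda I)(I-P_0),\qquad H=A-\lambda I-C.$$
The matrix $H$ is known to the agents and is supported on $\mathcal V_1=\mathcal V_0+A\mathcal V_0$. If $\lambda=0$, let $Q=0$. Otherwise let $Q$ be $1/r$ times the projector onto the lowest $r$ eigenvectors of the compression. The columns of $A^{q+1}\Gamma$ are declared *pending*.

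*Exchange step $k\ge1$, at a point $X_k\in\Omega$.* The network multiplies every pending vector by $A$. At the same time, agent $i$ transmits

- a symmetric low-rank approximation of $\nabla f_i(X_k)-\nabla f_i(0)$, in factored dyadic form, with spectral error at most $\eta$;
- the number $f_i(X_k)-\langle\nabla f_i(X_k),X_k\rangle$, with error at most $\eta$.

Let $g_k$ and $c_k$ be the averages of these data. The new pending vectors are the products just computed and the columns of the new factors.

Let $\mathcal V_k$ be the span of all vectors multiplied so far, with projector $P_k$ and basis matrix $V$. Thus $\mathcal V_{k+1}$ is spanned by $\mathcal V_k$ and the pending vectors. The agents know $CV$, so they can form
$$C_k=CV(V^\top CV)^\dagger V^\top C,\qquad \ell_k(Z)=c_k+\lambda-3\eta+\langle H+g_k,Z\rangle,$$
$$\psi_k(Z)=\langle C_k,Z\rangle+\max_{0\le j\le k}\ell_j(Z).\tag{2}$$
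For $k=0$ we use $X_0=0$, $C_0=0$ and $\ell_0(Z)=\lambda-3\eta+\langle H,Z\rangle$.

*Level step.* Given a level $\rho$, let $Z_k$ minimize
$$\omega(Z)=\operatorname{tr}\big[(Z+\beta I)\log(I+Z/\beta)-Z\big]$$
over all $Z\in\Omega$ that are supported on $\mathcal V_{k+1}$ and satisfy $\psi_k(Z)\le\rho$. Put $Y_k=Z_k^{1/2}$.

*Blending step.* Consider a window of steps $p+1,\dots,p+w$. Let $\operatorname{Av}$ denote the average over $j=1,\dots,w$ with weights proportional to $j$. Define
$$\bar Y=\operatorname{Av}Y_{p+j},\qquad \Sigma=\operatorname{Av}(Y_{p+j}-\bar Y)(Y_{p+j}-\bar Y)^\top,\qquad \Theta=\frac{\pi}{2w}\sum_{l=p-w+1}^{p}(I-P_l).$$
The ordinary average is $\operatorname{Av}Z_{p+j}=\bar Y\bar Y^\top+\Sigma$. We replace it by
$$\tilde Z_p=\bar Y\bar Y^\top+(\cos\Theta)\,\Sigma\,(\cos\Theta).\tag{3}$$

---
**Algorithm 1: Distributed Krylov level method**

1. Perform the deflation step. Set $k=0$, $\hat X=0$ and $\bar F=\lambda$.
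2. While $\Delta:=\bar F-\min_\Omega\psi_k>\epsilon/2$, run the following *phase*, with $\Delta$ fixed.
   - Set $\rho=\bar F-\Delta/2$, $S=0$ and $\bar X=0$. Compute $Z_k$.
   - Repeat the following *window* $2M$ times.
     - Set $p=k$ and save $(S,\bar X)$.
     - For $j=1,\dots,w$:
       - Increase $k$ by one and exchange at $X_k=(S\bar X+jZ_{k-1})/(S+j)$.
       - If $\min_\Omega\psi_k>\rho$, leave the phase and return to line 2.
       - Compute $Z_k$. Set $\bar X\leftarrow(S\bar X+jZ_k)/(S+j)$ and $S\leftarrow S+j$.
     - If this is the first window of the phase, or if $\omega(Z_k)-\omega(Z_p)>\mu$, restore $(S,\bar X)$. Otherwise *accept* the window and form $\tilde Z_p$.
   - Let $\hat X$ be the mean of the accepted matrices $\tilde Z_p$ of this phase. Set $\bar F=\rho+\Delta/4$.
3. Output $\hat X+(1-\operatorname{tr}\hat X)Q$.
---

**Remark 2.1.** Formula (3) averages matrices on the old Krylov layers and averages their square roots on the new layers. Averaging square roots suppresses the unexplored part of $C$. Leaving the old layers unchanged makes the errors of distant windows orthogonal.

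**Remark 2.2.** The algorithm never projects onto $\Omega$. It uses matrix–vector products, local low-rank approximations, and computations on matrices of order $\mathrm{poly}(m,\chi,\log d)$.

**Table I.** Rounds on a fixed network with $L=G=R=1$. "Thin" means $d\cdot\mathrm{poly}(1/\epsilon,\log d)$ bits.

| Method | Messages | Rounds |
|---|---|---|
| Decentralized FW [3], [4] | dense | $\mathcal O(\epsilon^{-1})$ |
| Accelerated projected gradient [5] | dense | $\mathcal O(\epsilon^{-1/2})$ |
| FW with a distributed Lanczos solver, cf. [1], [6] | thin | $\tilde{\mathcal O}(\epsilon^{-3/2})$ |
| Block Krylov [17] nested inside [5] | thin | $\tilde{\mathcal O}(\epsilon^{-1})$ |
| **Algorithm 1** | thin | $\tilde{\mathcal O}(\epsilon^{-2/3})$ |
| **Every first-order algorithm** | $d^2/\mathrm{poly}(1/\epsilon)$ bits | $\Omega(\epsilon^{-2/3})$ |

## III. Convergence results

**Assumption 3.1.** Each $f_i$ is convex and differentiable on the ambient matrix space. The gradient of $F$ is $L$-Lipschitz there in the Frobenius norm. Moreover, $\frac1m\sum_i\|\nabla f_i(0)\|\le G$, where $G\ge LR$ and $\epsilon\le LR^2$.

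Thus $\chi\ge\kappa\ge1$. The bound $G$ uses the spectral norm, which is dual to the constraint norm.

**Theorem 3.1.** Under Assumption 3.1, with probability at least $0.99$, Algorithm 1 gives all agents the same $\epsilon$-solution within
$$\mathcal O\big(D\,\chi^{1/2}\kappa^{1/6}\log^2(2d\chi)\big)$$
rounds. Its messages have $d\cdot\mathrm{poly}(m,\chi,\log d)$ bits. Each agent makes $\mathcal O(\chi^{1/2}\kappa^{1/6}\log^2(2d\chi))$ oracle calls.

**Theorem 3.2.** There are absolute constants $c,\kappa_0>0$ with the following property. Take any connected network, either choice of $\Omega$, parameters with $\chi\ge\kappa\ge\kappa_0$, and $d\ge\chi^8$. Consider any randomized algorithm, with shared randomness allowed, that uses

- at most $c\,D\,\chi^{1/2}\kappa^{1/6}$ rounds,
- messages of $b\le d^2/(m^2\chi^{15})$ bits, and
- at most $\exp(d/\chi^7)$ oracle calls.

Then, on some instance satisfying Assumption 3.1, its designated output agent returns an $\epsilon$-solution with probability at most $1/5$.

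Once $d$ exceeds a fixed polynomial in $m$ and $\chi$, Algorithm 1 meets the last two restrictions. This gives the following consequence.

**Corollary 3.1.** For $\kappa\ge\kappa_0$, such dimensions, and every message length between the bounds of Theorems 3.1 and 3.2, the round complexity of (1) under the above oracle budget is
$$\tilde\Theta\left(D\Big(\frac{GR}{\epsilon}\Big)^{1/2}\Big(\frac{LR^2}{\epsilon}\Big)^{1/6}\right).$$
For $G=LR$, the optimal error after $k$ rounds is $\tilde\Theta\big(LR^2(D/k)^{3/2}\big)$.

**Remark 3.1.** The hard instances have gradients of bounded spectral norm whose Frobenius norm grows like $\sqrt d$, as for a noise matrix. If the local gradients have dimension-independent Frobenius norm, they can be transmitted in low-rank form, and this obstruction disappears.

## IV. Theoretical analysis

### A. Lower model analysis

**Lemma 4.1.** There are an absolute constant $c_0$ and a depth $q=\mathcal O(\chi^{1/2}\log(2d\chi))$ such that, with probability at least $0.99$, $\dim\mathcal V_0\ge r$ and $v^\top Av\ge\theta-4\eta$ for every unit vector $v\perp\mathcal V_0$.

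The proof is in Appendix A. We assume this event in Sections IV-A and IV-B. Define
$$F_\lambda(Z)=F(Z)+\lambda(1-\operatorname{tr}Z),\qquad h(Z)=F_\lambda(Z)-\langle C,Z\rangle .$$
The function $h$ is convex and $L$-smooth. Let $t_k(Z)=h(X_k)+\langle\nabla h(X_k),Z-X_k\rangle$.

**Lemma 4.2.**

(a) $0\preceq C_k\preceq C_{k+1}\preceq C\preceq5GI$. Also $(C-C_k)P_k=0$ and $C\mathcal V_k\subseteq\mathcal V_{k+1}$.

(b) On $\Omega$, we have $t_k-6\eta\le\ell_k\le t_k$ and $\psi_k\le\psi_{k+1}\le F_\lambda\le F$. The functions $\psi_k,\ell_0,\dots,\ell_k$ depend only on $P_{k+1}ZP_{k+1}$.

(c) If $Z\in\Omega$, then $Z'=Z+(1-\operatorname{tr}Z)Q$ lies in $\Omega$ and $F(Z')\le F_\lambda(Z)+6\eta$.

*Proof.* (a) Lemma 4.1 gives $C\succeq0$, and $|\lambda|\le3G$ gives $C\preceq5GI$. We have $C_k=C^{1/2}\Pi_kC^{1/2}$, where $\Pi_k$ projects onto $C^{1/2}\mathcal V_k$. This proves the claims about $C_k$. The last inclusion follows from $C=A-\lambda I-H$.

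(b) Expanding the tangent gives
$$t_k(Z)=F(X_k)-\langle\nabla F(X_k),X_k\rangle+\lambda+\langle H+\nabla F(X_k)-A,Z\rangle .$$
The transmitted constant has error at most $\eta$, and $\|\nabla F(X_k)-A-g_k\|\le2\eta$. Hence $|\ell_k+3\eta-t_k|\le3\eta$ on $\Omega$. The remaining inequalities follow from (a), convexity and $\lambda\le0$. Finally, $C_k$, $H$ and $g_1,\dots,g_k$ are supported on $\mathcal V_{k+1}$.

(c) The case $\lambda=0$ is immediate. Otherwise $Q\succeq0$, $\operatorname{tr}Q=1$, $\|Q\|_F\le\eta/L$ and $\langle A,Q\rangle\le\theta=\lambda+4\eta$. Hence $Z'\in\Omega$ and $\langle\nabla F(Z'),Q\rangle\le\lambda+6\eta$. Convexity gives $F(Z')-F(Z)\le(1-\operatorname{tr}Z)\langle\nabla F(Z'),Q\rangle$, which proves the claim. ∎

By (b), the level step is feasible whenever $\min_\Omega\psi_k\le\rho$.

### B. Convergence rate analysis

We first control the movement of the square roots over any interval of steps.

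**Lemma 4.3.** Within a phase, $\omega(Z_k)$ is nondecreasing and lies in $[0,\Lambda]$. For $k\le l$ in the phase,
$$\|Y_l-Y_k\|_F^2\le2\big(\omega(Z_l)-\omega(Z_k)\big)+2\mu/w .$$

*Proof.* For $z\in[0,1]$ we have $0\le(z+\beta)\log(1+z/\beta)-z\le z\Lambda$. This gives the range of $\omega$.

By Lemma 4.2(b), the matrix $P_{k+1}Z_lP_{k+1}$ is feasible for the level step at time $k$. The gradient $\nabla\omega(Z_k)=\log(I+Z_k/\beta)$ is supported on $\mathcal V_{k+1}$. Optimality therefore gives $\langle\nabla\omega(Z_k),Z_l-Z_k\rangle\ge0$. Thus $\omega(Z_l)-\omega(Z_k)$ is at least the Bregman divergence of $\omega$.

Let $(x_a,u_a)$ and $(y_e,v_e)$ be orthonormal eigenpairs of $Z_l$ and $Z_k$. The divergence equals
$$\sum_{a,e}\langle u_a,v_e\rangle^2\Big[(x_a+\beta)\log\frac{x_a+\beta}{y_e+\beta}-x_a+y_e\Big].$$
The bracket is at least $(\sqrt{x_a+\beta}-\sqrt{y_e+\beta})^2$. This is nonnegative, and it is at least $\frac12(\sqrt{x_a}-\sqrt{y_e})^2-\beta$. The weights sum to $d$, so the divergence is at least $\frac12\|Y_l-Y_k\|_F^2-\beta d$. Now use $\beta d=\mu/w$. ∎

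Fewer than $\Lambda/\mu\le M$ windows can increase $\omega$ by more than $\mu$. A completed phase therefore accepts at least $M$ windows. In each accepted window,
$$\max_{1\le j\le w}\|Y_{p+j}-Y_p\|_F^2\le4\mu,\qquad \sum_{j=1}^w\|Y_{p+j}-Y_{p+j-1}\|_F^2\le4\mu .\tag{4}$$

The model charges $Z_k$ only $\langle C_k,Z_k\rangle$, which may be well below its true cost. Blending removes almost all of the difference.

**Proposition 4.1.** For an accepted window, let $E_p=\tilde Z_p-\operatorname{Av}Z_{p+j}$. Then $\tilde Z_p\in\Omega$ and $\|E_p\|_F\le4\mu$. The matrix $E_p$ is supported on $\mathcal V_{p+w+1}$ and satisfies $P_{p-w+1}E_pP_{p-w+1}=0$. Moreover,
$$\langle C,\tilde Z_p\rangle\le\operatorname{Av}\langle C_{p+j},Z_{p+j}\rangle+105\,G\mu/w^2.\tag{5}$$

*Proof.* Put $\Phi=\cos\Theta$ and $\Psi=\sin\Theta$. Both commute with every $P_l$. We have $\Phi=I$ on $\mathcal V_{p-w+1}$ and $\Psi=I$ on $\mathcal V_p^\perp$.

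By (4), $\operatorname{tr}\Sigma\le4\mu$. In an eigenbasis of $\Phi$, the matrix $E_p=\Phi\Sigma\Phi-\Sigma$ arises by multiplying each entry of $\Sigma$ by a number in $[-1,0]$. Hence $\|E_p\|_F\le4\mu$ and $\operatorname{tr}E_p\le0$. As $\tilde Z_p\succeq0$, it lies in $\Omega$. The two support statements follow from the properties of $\Phi$ and of the $Y_{p+j}$.

The eigenvalues of $\Theta$ are multiples of $\pi/(2w)$. Since $C\mathcal V_l\subseteq\mathcal V_{l+1}$, the matrix $C$ couples only eigenspaces whose eigenvalues differ by at most $\pi/(2w)$. Let $C_{\rm diag}$ be the block diagonal part of $C$ with respect to these eigenspaces. Then
$$J:=C-\Phi C\Phi-\Psi C\Psi=\Big(1-\cos\frac{\pi}{2w}\Big)(C-C_{\rm diag}).$$
Both $C$ and $C_{\rm diag}$ lie between $0$ and $5GI$. Therefore
$$|\langle J,\Sigma\rangle|\le\frac{\pi^2}{8w^2}\cdot5G\cdot4\mu\le25\,G\mu/w^2.\tag{6}$$

Let $V_j=\Psi(Y_{p+j}-Y_p)$ and $\bar V=\operatorname{Av}V_j$. The columns of $Y_{p+j}-V_j$ lie in $\mathcal V_{p+1}$, on which $C-C_{p+j}$ vanishes. Also $\langle\Psi C\Psi,\Sigma\rangle=\operatorname{Av}C[V_j]-C[\bar V]$. It follows that
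$$\begin{aligned}\langle C,\tilde Z_p\rangle-\operatorname{Av}\langle C_{p+j},Z_{p+j}\rangle&=\langle C,E_p\rangle+\operatorname{Av}(C-C_{p+j})[V_j]\\&=-\langle J,\Sigma\rangle+C[\bar V]-\operatorname{Av}C_{p+j}[V_j].\end{aligned}\tag{7}$$

Let $S_j=j(j+1)/2$ and $\bar V_j=S_j^{-1}\sum_{l\le j}lV_l$, with $\bar V_0=0$. The columns of $V_{j-1}$ and $\bar V_{j-1}$ lie in $\mathcal V_{p+j}$. Hence
$$\begin{aligned}S_jC[\bar V_j]&=S_jC_{p+j}[\bar V_j]+\frac{j^2}{S_j}(C-C_{p+j})[V_j-V_{j-1}]\\&\le S_{j-1}C[\bar V_{j-1}]+jC_{p+j}[V_j]+10G\|V_j-V_{j-1}\|_F^2 .\end{aligned}$$
The inequality uses convexity of $C_{p+j}[\cdot]$, the bound $C_{p+j}\preceq C$, and $j^2\le2S_j$. Summing over $j$ and using (4) gives
$$C[\bar V]-\operatorname{Av}C_{p+j}[V_j]\le80\,G\mu/w^2.$$
Together with (6) and (7), this proves (5). ∎

**Proposition 4.2.** If a phase runs to completion, then $F_\lambda(\hat X)\le\rho+\Delta/4$.

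*Proof.* *1) The unblended average.* Consider step $j$ of a window. Let $(S,\bar X)$ and $(S^+,\bar X^+)$ be the values before and after it. We have $\bar X^+-X_k=j(Z_k-Z_{k-1})/S^+$ and $j^2\le2S^+$. Smoothness and convexity give
$$S^+h(\bar X^+)\le Sh(\bar X)+j\,t_k(Z_k)+L\|Z_k-Z_{k-1}\|_F^2 .$$
The level constraint and Lemma 4.2(b) give $t_k(Z_k)\le\rho+6\eta-\langle C_k,Z_k\rangle$. Since $\|Y_k\|\le1$, we also have $\|Z_k-Z_{k-1}\|_F\le2\|Y_k-Y_{k-1}\|_F$.

Let $\sigma$ be the mean of $\operatorname{Av}\langle C_{p+j},Z_{p+j}\rangle$ over the accepted windows. Summing over their steps and using (4), the final $\bar X$ satisfies
$$h(\bar X)+\sigma\le\rho+6\eta+32L\mu/w^2.\tag{8}$$

*2) The blending error.* The matrix $E=\hat X-\bar X$ is the mean of at least $M$ matrices $E_p$. By Proposition 4.1, $\langle E_p,E_{p'}\rangle=0$ whenever $|p-p'|\ge2w$. Splitting the windows by parity gives
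$$\|E\|_F^2\le32\mu^2/M\le32\mu^3.\tag{9}$$
Let $k_0$ be the step at which the phase began. The first window is never accepted, so $P_{k_0+1}EP_{k_0+1}=0$. In particular, $\ell_j(\hat X)=\ell_j(\bar X)$ for all $j\le k_0$.

*3) Its effect on $h$.* We have $\min_\Omega\psi_{k_0}=\rho-\Delta/2$. By the minimax theorem, there are convex weights $\nu_0,\dots,\nu_{k_0}$ such that
$$\langle C_{k_0},Z\rangle+\sum_j\nu_j\ell_j(Z)\ge\rho-\Delta/2\qquad(Z\in\Omega).$$
Let $\bar t=\sum_j\nu_jt_j$, an affine function with gradient $\bar g$. By part 2 and Lemma 4.2(b),
$$\langle\bar g,E\rangle=\bar t(\hat X)-\bar t(\bar X)\le6\eta .$$
Since $\langle C_{k_0},\bar X\rangle\le\sigma$, inequality (8) gives
$$h(\bar X)-\bar t(\bar X)\le\Delta/2+6\eta+32L\mu/w^2\le\Delta .$$
The function $h-\bar t$ is nonnegative and $L$-smooth on the whole space. Hence $\|\nabla h(\bar X)-\bar g\|_F^2\le2L\Delta$. Smoothness and (9) now yield
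$$h(\hat X)\le h(\bar X)+6\eta+8\sqrt{L\Delta\mu^3}+16L\mu^3 .$$

Combine this with (5) and (8), and use $L\le G$ and $\epsilon<2\Delta$:
$$\begin{aligned}F_\lambda(\hat X)-\rho&\le12\eta+137\,G\mu/w^2+16L\mu^3+8\sqrt{L\Delta\mu^3}\\&\le0.045\,\epsilon+0.05\sqrt{\epsilon\Delta}\le\Delta/4 .\end{aligned}$$
∎

**Proof of Theorem 3.1.** By Proposition 4.2, the inequality $F_\lambda(\hat X)\le\bar F$ holds after every phase. A completed phase multiplies $\Delta$ by at most $3/4$, and an interrupted phase multiplies it by at most $1/2$. Initially $\Delta\le\|H\|+3\eta\le11G$. There are therefore $\mathcal O(\log2\chi)$ phases. At termination $\bar F\le F^*+\epsilon/2$, so the output is an $\epsilon$-solution by Lemma 4.2(c).

Each phase has at most
$$2Mw=\mathcal O\big(\chi^{1/2}\kappa^{1/6}\log(2d\chi)\big)$$
exchanges. Each exchange takes one oracle call per agent and $D$ rounds of flooding. Deflation takes $\mathcal O(Dq)$ rounds. This proves the round and oracle bounds.

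It remains to count bits. Choose units in which $\epsilon=1$. The $f_i$ are convex and sum to $mF$, so each is $mL$-smooth. Thus $\nabla f_i(X_k)-\nabla f_i(0)$ has at most $(2mL/\eta)^2$ eigenvalues of magnitude above $\eta/2$. Rounding these eigenpairs to $\mathcal O(\log(dm\chi))$ bits per entry gives the required approximation.

The number of pending vectors is consequently $\mathrm{poly}(m,\chi,\log d)$. All products can be computed exactly, by multiplying unnormalized dyadic vectors by $mA=\sum_iA_i$. Each multiplication adds $\mathcal O(\log(dm\chi))$ bits per entry. Flooding increases the message length by a factor of at most $m$. ∎

### C. Lower bound analysis

We again take $R=1$. The symbols $M,w,r,C,h,S$ are defined afresh in this subsection. Set
$$M=\lfloor\kappa^{1/3}/24\rfloor,\quad w=\lfloor\sqrt{\chi/M}/17\rfloor,\quad T=Mw,\quad n=\lfloor d/T\rfloor,\quad\zeta=\frac1{\kappa T^{3/2}}.$$
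For large $\kappa_0$, we have $M\ge16$, $w\ge1$, $T\le\chi^{2/3}$ and $T=\Theta(\chi^{1/2}\kappa^{1/6})$.

Split the first $nT$ coordinates of $x\in\mathbb R^d$ into blocks $x_1,\dots,x_T\in\mathbb R^n$. Let $U_1,\dots,U_{T-1}$ be independent Haar orthogonal matrices of order $n$. Define the symmetric matrix $C$ by
$$x^\top Cx=\sum_{j=1}^{T-1}\|x_{j+1}-U_jx_j\|^2 .$$
Write $C=C_{\rm odd}+C_{\rm even}$ according to the parity of $j$. Each part has norm at most $2$.

Fix a unit vector $u_1\in\mathbb R^n$ and let $u_{j+1}=U_ju_j$. Let $z_j\in\mathbb R^d$ be $u_j$ placed in block $j$, and put $y_t=T^{-1/2}\sum_{j\le t}z_j$. For a probability vector $\pi$ on $\{w,\dots,T\}$, let $N_\pi=\sum_t\pi_ty_ty_t^\top$. Define
$$h(X)=\min_\pi\Big\{\frac L{16}\|X-N_\pi\|_F^2+\frac\epsilon T\sum_tt\,\pi_t\Big\}.\tag{10}$$
This is the Moreau envelope of a convex function. It is convex and $L/8$-smooth, and $\nabla h(X)=\frac L8(X-N_\pi)$ for any minimizing $\pi$.

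Choose two agents at distance $D$, called Alice and Bob. Give them
$$f_{\rm A}(X)=m\Big[\frac G{16}\langle C_{\rm odd},X\rangle+h(X)+\frac G4(1-\operatorname{tr}X)\Big],\qquad f_{\rm B}(X)=\frac{mG}{16}\langle C_{\rm even},X\rangle .$$
All other agents have the zero function. Assumption 3.1 holds. Since $Cy_T=0$ and $\|y_T\|=1$, we have $F^*\le F(y_Ty_T^\top)\le\epsilon$.

Let $X^s$ be the symmetric part of $X$, with positive and negative parts $X_+$ and $X_-$. For $t\ge w$, let $h_t$ be defined by (10) with $\pi$ supported on $\{w,\dots,t\}$. It depends only on $u_1,\dots,u_t$.

**Lemma 4.4.** Let $t\ge w$. If $\|X^sz_j\|\le\zeta$ for all $j>t$, then $h(X)=h_t(X)$ and $\nabla h(X)=\nabla h_t(X)$.

*Proof.* Given $\pi$, move all its mass above $t$ to $t$, obtaining $\pi'$. Then $N_{\pi'}$ is the compression of $N_\pi$ to the span of $z_1,\dots,z_t$. Hence $\langle N_{\pi'},N_\pi-N_{\pi'}\rangle=0$. For $l>t$,
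$$\langle X,y_ly_l^\top-y_ty_t^\top\rangle=\langle X^s(y_l-y_t),y_l+y_t\rangle\le2\sqrt T\zeta .$$
The objective in (10) at $\pi$ therefore exceeds its value at $\pi'$ by at least
$$\sum_{l>t}\pi_l\Big(\frac\epsilon T-\frac L4\sqrt T\zeta\Big)\ge0 .$$
Some minimizer is thus supported on $\{w,\dots,t\}$, and both claims follow. ∎

**Lemma 4.5.** Let $X\in\Omega$. If $\|X_+z_j\|\le\zeta$ for all $j>T-2w$, then $X$ is not an $\epsilon$-solution.

*Proof.* Let $F_0=\frac G{16}\langle C,\cdot\rangle+h$ and $Z=X_+$. We have $\|\nabla F_0(Z)\|\le G/2$, so convexity gives
$$F_0(X)\ge F_0(X^s)\ge F_0(Z)-\tfrac G2\operatorname{tr}X_- .$$
Also $1-\operatorname{tr}X\ge2\operatorname{tr}X_-$, because $\|X^s\|_*\le1$. Hence $F(X)\ge F_0(Z)$.

Suppose that $X$ is an $\epsilon$-solution. Then $F_0(Z)\le2\epsilon$. Both terms of $F_0(Z)$ are nonnegative, so for some $\pi$,
$$\langle C,Z\rangle\le\frac{32}\chi,\qquad\|Z-N_\pi\|_F\le\sqrt{32/\kappa}\le\frac1{20M^{3/2}} .\tag{11}$$

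Define orthonormal vectors $a_1,\dots,a_M$ and a matrix $S$ by
$$a_l=w^{-1/2}\sum_{j=(l-1)w+1}^{lw}z_j,\qquad S=\sum_{l=1}^{M-1}(a_{l+1}-a_l)(a_{l+1}-a_l)^\top .$$
Then $\|S\|_F\le\sqrt{6M}$. Two applications of the Cauchy–Schwarz inequality give
$$x^\top Sx\le\sum_{j=1}^{T-w}\langle x,z_{j+w}-z_j\rangle^2\le w^2\sum_{j=1}^{T-1}\langle x,z_{j+1}-z_j\rangle^2 .$$
Since $\langle x,z_{j+1}-z_j\rangle=\langle x_{j+1}-U_jx_j,u_{j+1}\rangle$, we obtain $S\preceq w^2C$.

For $t>T-w$ we have $\langle a_{M-1},y_t\rangle^2=1/M$. By the hypothesis and (11),
$$\frac1M\sum_{t>T-w}\pi_t\le a_{M-1}^\top N_\pi a_{M-1}\le\sqrt w\,\zeta+\frac1{20M^{3/2}}\le\frac1{2M}.$$
So at least half the mass of $\pi$ lies on $w\le t\le T-w$.

For such $t$, the sequence $\sqrt M\langle a_l,y_t\rangle$ falls from $1$ to $0$ in at most two steps. Hence $y_t^\top Sy_t\ge1/(2M)$, and $\langle S,N_\pi\rangle\ge1/(4M)$. Therefore
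$$w^2\langle C,Z\rangle\ge\langle S,Z\rangle\ge\frac1{4M}-\frac{\sqrt6}{20M}\ge\frac1{8M}.$$
Since $Mw^2\le\chi/289$, this gives $\langle C,Z\rangle>36/\chi$, contradicting (11). ∎

It remains to show that the vectors $u_j$ cannot be predicted. Consider a game in which Alice holds the odd matrices $U_j$ and Bob holds the even ones. Let $\mathcal F_t$ be generated by $U_1,\dots,U_{t-1}$ and all messages sent before time $t$. At time $t=1,2,\dots$, each player sends a message determined by $\mathcal F_t$ and that player's input.

Let $\mathcal G_t$ be generated by $\mathcal F_t$ and the input of the player who does *not* hold $U_t$. An *$r$-list* is a list of at most $e^r$ matrices $P$ with $0\preceq P\preceq I_n$ and $\operatorname{tr}P\le r$.

**Lemma 4.6.** Let $1\le r\le n/2$ be an integer. Suppose the messages have fixed lengths totaling at most $r^2$ bits. Then, for $1\le t<T$, every $\mathcal G_t$-measurable $r$-list $\mathcal P$ satisfies
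$$\mathbb E\max_{P\in\mathcal P}u_{t+1}^\top Pu_{t+1}\le20\,t^2r/n .$$

The proof is in Appendix B.

**Proof of Theorem 3.2.** By averaging, it suffices to fix the algorithm's randomness and bound its success probability over the $U_j$. We enforce its resource limits, and membership of its queries and output in $\Omega$, on every sequence of oracle answers. Choose $c$ so that it uses at most $D\lfloor T/8\rfloor$ rounds.

*1) Reduction to the game.* Divide the run into epochs of $D$ rounds. Place the computation after the last round, including the output, at the start of epoch $\lfloor T/8\rfloor+1$. Assign to epoch $e$ the even time $t=2(w+e)$. In a *simulated run*, answer Alice's oracle calls during that epoch with $h_t$ in place of $h$.

A message needs $D$ rounds to travel between Alice and Bob, and the other agents have no input. Thus each player's queries and messages in an epoch are determined by $\mathcal F_t$ and that player's input. The simulated run is an instance of the game, with empty messages at the unused times. The two players send at most $Tm^2b$ bits in total.

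Take $r=\lfloor n/(200\chi^6)\rfloor$. For large $\kappa_0$ we have $r\ge d/\chi^7$. Hence $Tm^2b\le r^2$, and there are at most $e^r$ oracle calls.

*2) The queries.* Fix $j$. For a query $X$, we have $\|X^sz_j\|^2=u_j^\top Pu_j$, where $P$ is the $j$-th diagonal block of $(X^s)^2$. This matrix is positive semidefinite with trace at most $1$. Alice's queries at times $t<j$ therefore give an $r$-list.

If $j$ is odd, this list is $\mathcal G_{j-1}$-measurable. If $j$ is even, the queries were made by time $j-2$ and Alice holds $U_{j-1}$. The list of matrices $U_{j-1}^\top PU_{j-1}$ is then $\mathcal G_{j-2}$-measurable, and we test it against $u_{j-1}$. In either case, Lemma 4.6 and Markov's inequality show that some such query has $\|X^sz_j\|>\zeta$ with probability at most $20T^2r/(n\zeta^2)$.

*3) The output.* The output $X$ is determined by $\mathcal F_t$ and at most one player's input, at a time $t\le2w+T/4+2$. Every $j>T-2w$ satisfies $j\ge t+2$. Use $\mathcal G_{j-1}$ if that player does not hold $U_{j-1}$, and use $\mathcal G_{j-2}$ with conjugation otherwise. This gives the same bound for the event $\|X_+z_j\|>\zeta$.

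A union bound over $j$ shows that some event in part 2 or part 3 occurs with probability at most
$$\frac{40T^3r}{n\zeta^2}=\frac{40T^6\kappa^2r}{n}\le\frac{40\chi^6r}{n}\le\frac15 .$$
Suppose none occurs. By Lemma 4.4 and induction over the queries, the simulated run equals the true run. By Lemma 4.5, its output is not an $\epsilon$-solution. ∎

## V. Conclusion

Acceleration improves distributed projection-free optimization over nuclear-norm balls, but with short messages it cannot reach Nesterov's rate. The optimal rate is $k^{-3/2}$ up to logarithmic factors, and it stays the same as messages grow from nearly linear to nearly quadratic length in $d$.

These are worst-case results for convex objectives in high dimension. We have not optimized the polynomial factors in the message length or the number of component gradients, and we report no experiments. The transition to $k^{-2}$, for messages between $d^2/\mathrm{poly}(k)$ and $d^2$ bits, remains open.

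## VI. Appendix

### A. Proof of Lemma 4.1

Let the columns of $U$ be orthonormal eigenvectors for the $r$ smallest eigenvalues of $A$. Let $\alpha$ be the largest of these eigenvalues.

We use the following bound [21, Theorem 4.6.1]. If an $N\times r$ matrix has independent, centered, isotropic rows of sub-Gaussian norm $\mathcal O(1)$, then its least singular value is at least $\sqrt N-\mathcal O(\sqrt r+s)$ with probability at least $1-2e^{-s^2}$.

For a large integer $c_0$, this gives $\sigma_{\min}(\Gamma^\top U)\ge\frac12\sqrt{c_0r}$ with probability at least $0.99$. Also $\|\Gamma\|\le\sqrt{dc_0r}$. On this event there is a linear map $z$ from the range of $U$ to the range of $\Gamma$ such that
$$UU^\top z(u)=u,\qquad\|z(u)\|\le2\sqrt d\,\|u\| .$$

Let $p_\tau(x)=T_q(1+(\tau-x)/(2G))$, where $T_q$ is the Chebyshev polynomial and $\tau\ge-2G$. Then $|p_\tau|\le1$ on $[\tau,2G]$, and $p_\tau\ge B:=T_q(1+\eta/(2G))$ on $(-\infty,\tau-\eta]$. Choose $q=\mathcal O(\chi^{1/2}\log(2d\chi))$ so that $\xi=2\sqrt d/B$ satisfies $4G\xi^2\le\eta$.

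The vectors $x=p_{\alpha+\eta}(A)z(u)$ satisfy $\|x\|\ge B\|u\|$, so they form an $r$-dimensional subspace of $\mathcal V_0$. The component of $x$ on eigenvalues above $\alpha+\eta$ has norm at most $\xi\|x\|$. By the Courant–Fischer theorem,
$$\theta\le\alpha+\eta+4G\xi^2\le\alpha+2\eta .$$

Let $\mathcal E$ be the span of the eigenvectors with eigenvalues at most $\alpha-\eta$. For a unit vector $u\in\mathcal E$, choose $u'\in\mathcal E$ with $p_\alpha(A)u'=u$. Then $\|u'\|\le1/B$, and $p_\alpha(A)z(u')\in\mathcal V_0$ is within $\xi$ of $u$. Every unit vector $v\perp\mathcal V_0$ therefore has a component of norm at most $\xi$ in $\mathcal E$. Hence
$$v^\top Av\ge\alpha-\eta-4G\xi^2\ge\alpha-2\eta\ge\theta-4\eta .$$
∎

### B. Proof of Lemma 4.6

*1) An entropy inequality.* Let $\xi$ be uniform on the unit sphere of a subspace of dimension $n'\ge n/2$. Let $g$ be a standard Gaussian vector in that subspace. For $P$ in an $r$-list, Jensen's inequality applied to $\|g\|^2$ gives
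$$\mathbb E\,e^{n'\xi^\top P\xi/4}\le\mathbb E\,e^{g^\top Pg/4}\le e^{r/2}.$$
Suppose a random vector $v$ has relative entropy $K$ with respect to $\xi$. The Donsker–Varadhan inequality then gives, for any fixed $r$-list,
$$\mathbb E\max_Pv^\top Pv\le\frac8n\Big(K+\frac{3r}2\Big).\tag{12}$$

*2) The induction.* Let $s_t^2$ be the supremum of the expectation in the lemma over all $\mathcal G_t$-measurable $r$-lists. Put $\gamma=\sqrt{20r/n}$. The vector $u_2$ is uniform and independent of $\mathcal G_1$, so (12) gives $s_1\le\gamma$. We prove that $s_{t+1}\le s_t+\gamma$.

Let $\mathbf A$ be the input of the player who holds $U_t$, and let $\mathbf B$ be the other input, which contains $U:=U_{t+1}$. The two inputs are independent given $\mathcal F_t$. This follows by induction, because each new message or revealed matrix is a function of one input and the earlier public information.

Let $\mathcal H$ be generated by $\mathcal F_t$ and the message sent at time $t$ by the holder of $\mathbf B$. Then $\mathcal G_{t+1}$ is generated by $\mathcal H$ and $\mathbf A$. Since $U$ is independent of $U_1,\dots,U_{t-1}$, the mutual information satisfies
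$$I(U;\mathcal H)\le r^2.\tag{13}$$

Fix a list $\mathcal P(\mathcal H,\mathbf A)$. Given $\mathcal F_t$, draw $r$ independent copies $\mathbf A^1,\dots,\mathbf A^r$ of $\mathbf A$, independently of $\mathbf B$. Each triple $(\mathcal H,\mathbf B,\mathbf A^i)$ has the same law as $(\mathcal H,\mathbf B,\mathbf A)$.

Let $x_i$ be the value of $u_{t+1}$ computed from $\mathbf A^i$. Gram–Schmidt orthogonalization gives orthonormal vectors $e_1,\dots,e_r$ with
$$x_i=p_i+\alpha_ie_i,\qquad|\alpha_i|\le1,$$
where $p_i$ is the projection of $x_i$ onto the span of $e_1,\dots,e_{i-1}$. If $\alpha_i=0$, choose $e_i$ by any fixed rule. Given $\mathcal F_t$, the projector onto that span is independent of $x_i$ and has rank less than $r$. It is therefore a mixture of $\mathcal F_t$-measurable one-element $r$-lists. Hence
$$\mathbb E\|p_i\|^2\le s_t^2.\tag{14}$$

Conditioning on the copies does not change the law of $U$ given $\mathcal H$. Condition on $\mathcal H$, the copies, and $Ue_1,\dots,Ue_{i-1}$. Let $K_i$ be the relative entropy of the conditional law of $Ue_i$ with respect to the uniform law on the unit sphere orthogonal to $Ue_1,\dots,Ue_{i-1}$. The chain rule, data processing and (13) give $\sum_i\mathbb EK_i\le r^2$.

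Choose $i$ with $\mathbb EK_i\le r$. The list $\mathcal P(\mathcal H,\mathbf A^i)$ is fixed under this conditioning, so (12) gives
$$\mathbb E\max_P\|P^{1/2}Ue_i\|^2\le20r/n=\gamma^2 .$$
Finally, $\|P^{1/2}Ux_i\|\le\|p_i\|+\|P^{1/2}Ue_i\|$. Minkowski's inequality and (14) give $s_{t+1}\le s_t+\gamma$. Thus $s_t\le t\gamma$. ∎
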